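\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\title{The Total Matching Polytope of Complete Bipartite Graphs:\\
A Short Proof of Its Linear Description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faenza and Ferrarini determined all facets of the total matching polytope of a
complete bipartite graph by projecting an extended formulation. We give a short,
self-contained proof of their theorem in the original space. One exchange along
an alternating path shows that, in every facet-defining inequality other than the
node and nonnegativity inequalities, the coefficient of an edge is the smaller of
the coefficients of its endpoints. A dimension count then decides which
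inequalities of this form define facets.
\end{abstract}

\noindent\emph{Keywords:} Total Matching, Polyhedral Combinatorics, Complete
Bipartite Graphs, Alternating Paths

\section{Introduction}

The \emph{elements} of a simple graph $G=(V,E)$ are the members of $D:=V\cup E$.
We say that a vertex \emph{covers} itself and that an edge covers its two
endpoints. A set $T\subseteq D$ is a \emph{total matching} if $T\cap V$ is a
stable set and no vertex is covered by two elements of $T$. Writing
$\chi[T]\in\{0,1\}^D$ for the characteristic vector of $T$, the \emph{total
matching polytope} is
\[
P_T(G):=\operatorname{conv}\{\chi[T] : T \text{ is a total matching of } G\}.
\]
Both the stable set polytope and the matching polytope of $G$ occur among its
faces.

Total matchings go back to Alavi, Behzad, Lesniak-Foster, and
Nordhaus~\cite{ABLN}. Finding a largest one is NP-hard even in bipartite graphs,
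see~\cite{Manlove}. Ferrarini and Gualandi~\cite{FG} began the study of $P_T(G)$,
and Ferrarini~\cite{Ferrarini} introduced the balanced biclique inequalities and
a special case of the non-balanced lifted ones. Faenza and Ferrarini~\cite{FF}
found the general lifted family and proved that, when $G$ is complete bipartite,
these two families and the natural relaxation describe $P_T(G)$.

The proof in~\cite{FF} is the only one we know of. It describes two faces of
$P_T(G)$ through the strong perfect graph theorem~\cite{CRST} and Chv\'atal's
theorem~\cite{Chvatal}, and combines them into an extended formulation by Balas'
technique~\cite{Balas}. It then classifies the extreme rays of the projection
cone by a case analysis on colored graphs. Separate arguments show that each
family defines facets.

\smallskip
\noindent{\bf Contributions and organization of the paper.}
We reprove the theorem of Faenza and Ferrarini, both completeness and
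non-redundancy, using only the basic properties of facets recalled in
Section~\ref{sec:prelim}. The proof needs no perfect graphs, extended
formulation, or dual multipliers, and it does not assume the description of the
bipartite matching polytope. In Section~\ref{sec:families}, we write the edge and
biclique inequalities in a common form and show that they are exactly the
facet-defining inequalities of that form. In Section~\ref{sec:main}, we show that
all facets, apart from those given by node and nonnegativity inequalities, have
that form. The key step is Lemma~\ref{lem:exchange}, which takes the place of the
extended formulation and its projection. Our statement also records a small
exception not mentioned in~\cite{FF}: if $G$ is a star, the node inequalities of
its leaves are redundant.

Several ingredients come from earlier work. Fixing a facet and switching its
tight solutions along an alternating path is the method of Lov\'asz's
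proof~\cite{Lovasz} of Edmonds' matching polytope theorem. Our common form is a
special case of the projected inequalities in~\cite[Lemma~4]{FF}, and the graph
$H_a$ below plays a role similar to that of the graph of tight constraints
in~\cite[Lemma~5]{FF}. The total matchings tested in Lemma~\ref{lem:criterion}
are of the kind used in the facet proofs of~\cite{FF,Ferrarini}.

\smallskip
\noindent{\bf Notation.}
From now on, $G$ is a complete bipartite graph with nonempty sides $A$ and $B$,
and $P:=P_T(G)$. Thus $T\cap V$ is stable exactly when $T$ is disjoint from $A$
or from $B$. We write $vw$ for the edge $\{v,w\}$, and $\delta(v)$ for the set of
edges at $v$. Points of $\R^D$ are written $z=(x,y)$ with $x\in\R^V$ and
$y\in\R^E$. For a vector $c$ and a set $U$ of its indices,
$c(U):=\sum_{d\in U}c_d$. A total matching $T$ \emph{misses} a vertex if no
element of $T$ covers it, and $T$ is \emph{tight} for $c^\top z\le\gamma$ if
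$c(T)=\gamma$.

\section{Preliminaries}\label{sec:prelim}

The polytope $P$ contains the origin and all unit vectors, so it is
full-dimensional. We use two standard consequences, see,
e.g.,~\cite[Chapter~8]{Schrijver}. First, a valid inequality
$c^\top z\le\gamma$ with $c\ne0$ defines a facet if and only if every linear
equation satisfied by all its tight total matchings is a multiple of
$c^\top z=\gamma$. Second, a system of valid inequalities is a complete and
non-redundant description of $P$ if and only if it consists of one defining
inequality for each facet.

The \emph{node}, \emph{edge}, and \emph{nonnegativity} inequalities are, in this
order,
\begin{align}
x_v+y(\delta(v))&\le1 && \text{for } v\in V,\label{eq:node}\\
x_v+x_w+y_{vw}&\le1 && \text{for } vw\in E,\label{eq:edge}\\
z_d&\ge0 && \text{for } d\in D.\label{eq:nonneg}
\end{align}
They are valid by the definition of a total matching. The next fact is an
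instance of Padberg's results on set packing~\cite{Padberg}, see also~\cite{FG}.

\begin{obs}\label{obs:basic}
The inequalities~\eqref{eq:nonneg} define facets of $P$, and so
does~\eqref{eq:node} when $v$ has degree at least two.
\end{obs}

\begin{proof}
For~\eqref{eq:nonneg}, the empty set and all singletons other than $\{d\}$ are
tight. For~\eqref{eq:node}, say with $v\in A$, each element of
$\{v\}\cup\delta(v)$ forms a tight singleton. Every other element $d$ forms a
tight pair with one of these: with $v$ if $d\notin B$, and with an edge $vw$,
$w\ne d$, if $d\in B$. In both cases we obtain $|D|$ affinely independent points
of the face.
\end{proof}

\begin{obs}\label{obs:charge}
Let $c\in\R^D_{\ge0}$ satisfy $c_{vw}\le\min\{c_v,c_w\}$ for all $vw\in E$, and
let $T$ be a total matching disjoint from $B$. Then $c(T)\le c(A)$. If equality
holds, every edge of $T$ has the same coefficient as its endpoint in $A$. The
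same is true with $A$ and $B$ interchanged.
\end{obs}

\begin{proof}
Send each element of $T$ to the vertex of $A$ that it covers. This map is
injective and does not decrease coefficients.
\end{proof}

\section{Families of facet-defining inequalities}\label{sec:families}

\subsection{Balanced and non-balanced biclique inequalities}

We recall the two families from~\cite{FF}. For $A'\subseteq A$ and
$B'\subseteq B$, let $D[A',B']$ be the set of vertices and edges of the biclique
induced by $A'\cup B'$. If $|A'|=|B'|\ge2$, the \emph{balanced biclique
inequality} is
\begin{equation}\label{eq:balanced}
z(D[A',B'])\le|A'|.
\end{equation}
Suppose instead that $2\le|A'|<|B'|$. Write $A'=A_1\cup A_2$ and
$B'=B_1\cup B_2$ as disjoint unions such that
\[
|A_1|>|B_1|,\qquad A_2\ne\emptyset,\qquad
|A_1|=1 \text{ if } B_1=\emptyset. \tag{$*$}
\]
The \emph{non-balanced lifted biclique inequality} is
\begin{equation}\label{eq:lifted}
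z(D[A',B'])+(\beta-1)\,z(D[A_1,B_1])\le\beta|A_1|+|A_2|,
\qquad\text{where }\beta:=\frac{|B_2|-|A_2|}{|A_1|-|B_1|}.
\end{equation}
Note that $\beta>1$, since $|B'|>|A'|$. The family~\eqref{eq:lifted} also
includes the inequalities obtained by interchanging the roles of $A$ and $B$.

\subsection{A common form}

\begin{definition}
A \emph{weighting} is a nonzero vector $a\in\R^V_{\ge0}$ with $a(A)=a(B)$. Its
inequality is
\[
I(a):\qquad
\sum_{v\in V}a_vx_v+\sum_{vw\in E}\min\{a_v,a_w\}\,y_{vw}\le a(A).
\]
\end{definition}

By Observation~\ref{obs:charge}, $I(a)$ is valid for $P$. We
obtain~\eqref{eq:edge} and~\eqref{eq:balanced} by taking for $a$ the
characteristic vector of $\{v,w\}$ and of $A'\cup B'$, respectively. We
obtain~\eqref{eq:lifted} by taking $a$ equal to $\beta$ on $A_1\cup B_1$, to $1$
on $A_2\cup B_2$, and to $0$ elsewhere; the definition of $\beta$ says precisely
that $a(A)=a(B)$.

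For a weighting $a$, let $H_a$ be the subgraph of $G$ formed by the vertices $v$
with $a_v>0$ and the edges $vw$ with $a_v=a_w>0$. Let $L_a$ be the linear space
of all $b\in\R^V$ that vanish outside $H_a$, are constant on each component of
$H_a$, and satisfy $b(A)=b(B)$. Clearly $a\in L_a$.

\begin{lemma}\label{lem:criterion}
For a weighting $a$, the inequality $I(a)$ defines a facet of $P$ if and only if
$\dim L_a=1$.
\end{lemma}

\begin{proof}
Suppose that $I(a)$ defines a facet, and let $b\in L_a$. For small
$\varepsilon>0$, the vectors $a^\pm:=a\pm\varepsilon b$ are weightings, and
$a_v\le a_w$ implies $a^\pm_v\le a^\pm_w$ for all adjacent $v,w$. Hence $I(a)$ is
the average of the valid inequalities $I(a^+)$ and $I(a^-)$, and every total
matching tight for $I(a)$ is tight for $I(a^+)$. So $I(a^+)$ is a multiple of
$I(a)$, and $b$ is a multiple of $a$.

Conversely, suppose that $\dim L_a=1$, and let $c^\top z=\gamma$ hold for all
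total matchings tight for $I(a)$. Both $A$ and $B$ are tight, so
$c(A)=c(B)=\gamma$. Let $U\in\{A,B\}$ and $v\in U$. If $a_v=0$, then
$U\setminus\{v\}$ is tight, so $c_v=0$. If $w$ is a neighbor of $v$ with
$a_v\le a_w$, then $(U\setminus\{v\})\cup\{vw\}$ is tight, so $c_{vw}=c_v$. In
particular, $c_v=c_w$ for every edge $vw$ of $H_a$. Thus the restriction of $c$
to $V$ lies in $L_a$, and equals $\mu a$ for some $\mu\in\R$. It follows that
$c_{vw}=\mu\min\{a_v,a_w\}$ for all $vw\in E$ and $\gamma=\mu\,a(A)$. Hence
$I(a)$ defines a facet.
\end{proof}

\begin{lemma}\label{lem:list}
Up to positive scaling, the facet-defining inequalities of the form $I(a)$ are
exactly~\eqref{eq:edge}, \eqref{eq:balanced}, and~\eqref{eq:lifted}.
\end{lemma}

\begin{proof}
Let the components of $H_a$ have vertex sets $A_i\cup B_i$ for $i=1,\dots,k$,
with $A_i\subseteq A$ and $B_i\subseteq B$, and put $q_i:=|A_i|-|B_i|$. Then
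$L_a$ is isomorphic to $\{t\in\R^k:\sum_i q_it_i=0\}$. By
Lemma~\ref{lem:criterion}, $I(a)$ defines a facet if and only if
\[
\text{(i) } k=1 \text{ and } q_1=0,
\qquad\text{or}\qquad
\text{(ii) } k=2 \text{ and } (q_1,q_2)\ne(0,0).
\]
Up to scaling, case (i) gives exactly~\eqref{eq:edge} and~\eqref{eq:balanced}.
The weighting of~\eqref{eq:lifted} falls under (ii): indeed $\beta>1$, each of
$A_1\cup B_1$ and $A_2\cup B_2$ is a single vertex or meets both sides, and
$|A_1|>|B_1|$.

It remains to see that (ii) gives nothing else. Number the components and scale
$a$ so that it equals some $\beta\ge1$ on the first and $1$ on the second. Then
$\beta q_1=-q_2$, so by symmetry between the sides we may assume $q_1>0>q_2$. The
sets $A_1$ and $B_2$ are then nonempty and lie in different components, which
forces $\beta\ne1$. Therefore
\[
|B_2|-|A_2|=\beta\,(|A_1|-|B_1|)>|A_1|-|B_1|\ge1.
\]
A component contained in one side is a single vertex, so $A_2\ne\emptyset$, and
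$|A_1|=1$ if $B_1=\emptyset$. Thus $(*)$ holds,
$2\le|A_1\cup A_2|<|B_1\cup B_2|$, and $I(a)$ is~\eqref{eq:lifted}.
\end{proof}

\section{The Total Matching Polytope of Complete Bipartite Graphs}\label{sec:main}

We now show that $P$ has no further facets. Section~\ref{sec:exchange} compares
the coefficient of an edge with that of an endpoint, and
Section~\ref{sec:coefficients} uses this comparison to prove the following
result, which is~\cite[Theorem~2]{FF} with the exception for stars made explicit.

\begin{theorem}\label{thm:main}
For every complete bipartite graph $G$ with nonempty sides, the
inequalities~\eqref{eq:node}--\eqref{eq:lifted} form a complete description of
$P_T(G)$. The description is non-redundant if both sides have at least two
vertices. Otherwise, it becomes non-redundant once the node inequalities of the
vertices of degree one are deleted.
\end{theorem}

\subsection{An exchange along an alternating path}\label{sec:exchange}

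\begin{lemma}\label{lem:exchange}
Let $c^\top z\le\gamma$ be valid for $P$, and let $v,w$ be adjacent vertices. If
a tight total matching $S$ contains $v$ and a tight total matching $T$ misses
$w$, then $c_{vw}\le c_v$.
\end{lemma}

\begin{proof}
Say $v\in A$ and $w\in B$, so that $S\cap B=\emptyset$. Let $K$ be the set of
vertices and edges of the component of $w$ in the graph $(V,(S\cup T)\cap E)$.
Exchange $S$ and $T$ on $K$:
\[
S':=(S\setminus K)\cup(T\cap K),\qquad T':=(T\setminus K)\cup(S\cap K).
\]
Since $K$ is a whole component, neither $S'$ nor $T'$ covers a vertex twice, and
no element of $S'$ covers~$w$.

As $T$ misses $w$, the component is a path starting at $w$, possibly of length
zero, whose edges lie alternately in $S$ and in $T$, beginning with $S$. The path
therefore enters each of its vertices in $A$ by an edge of $S$, and each of its
vertices in $B\setminus\{w\}$ by an edge of $T$. Consequently, $S\cap K$ contains
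no vertex at all, and $T\cap K$ contains no vertex of $B$. This gives
\[
v\in S',\qquad S'\cap B=\emptyset,\qquad T'\cap V\subseteq T\cap V.
\]
Hence $S'$ and $T'$ are total matchings, and so is
$S'':=(S'\setminus\{v\})\cup\{vw\}$. We conclude that
\[
2\gamma\ge c(S'')+c(T')=c(S)+c(T)-c_v+c_{vw}=2\gamma-c_v+c_{vw}.\qedhere
\]
\end{proof}

\subsection{The coefficients of a facet}\label{sec:coefficients}

\begin{lemma}\label{lem:form}
If $c^\top z\le\gamma$ defines a facet of $P$ and is not a multiple of a node or
nonnegativity inequality, then it is $I(a)$ for some weighting $a$.
\end{lemma}

\begin{proof}
None of~\eqref{eq:node} and~\eqref{eq:nonneg} holds with equality on the whole
facet. So every vertex is missed by some tight total matching, and every element
belongs to some tight total matching. Deleting an element $d$ from a tight total
matching shows that $c_d\ge0$. Lemma~\ref{lem:exchange}, applied at both ends of
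each edge, gives $c_{vw}\le\min\{c_v,c_w\}$ for all $vw\in E$. Thus
Observation~\ref{obs:charge} applies to $c$.

A tight total matching that contains a vertex of $A$ is disjoint from $B$, so
$\gamma\le c(A)$. As $A$ is itself a total matching, $c(A)=\gamma$. Likewise,
$c(B)=\gamma$. Every tight total matching therefore attains equality in
Observation~\ref{obs:charge}. Each edge $vw$ lies in one of them, so
$c_{vw}\in\{c_v,c_w\}$, and hence $c_{vw}=\min\{c_v,c_w\}$. The restriction of
$c$ to $V$ is nonzero because $c\neq0$, and it is the required weighting.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequalities~\eqref{eq:node}--\eqref{eq:lifted} are valid, and by
Lemmas~\ref{lem:form} and~\ref{lem:list} every facet is defined by one of them.
So they describe $P$. If a vertex $v$ has only one neighbor $w$, its node
inequality follows from~\eqref{eq:edge} and $x_w\ge0$, and can be deleted. Such a
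vertex exists only when one side is a singleton.

All remaining inequalities define facets, by Observation~\ref{obs:basic} and
Lemma~\ref{lem:list}. Finally, no two of them are proportional. Indeed, the
inequalities~\eqref{eq:nonneg} are the only ones with right-hand side zero. Each
of the others is determined by the set of vertices in its support, together with,
in the case of~\eqref{eq:lifted}, the set $A_1\cup B_1$ of vertices with the
largest coefficient.
\end{proof}

\end{document}
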